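# NEAR-GLOBAL OPTIMALITY OF BLOCK-COORDINATE TECHNIQUES FOR GAUSSIAN, MATÉRN AND RELU NETWORKS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

We study the least-squares training of a network with $M$ hidden units by decomposition methods that globally re-optimize $k$ units at a time. The input dimension is fixed and three families are treated. The first consists of Gaussian radial basis functions of a common width, with an arbitrary training set and weight decay $\eta\in(0,1]$. The other two, both without weight decay, are Matérn functions with the $L^2$ error and bias-free ReLU units with the expected error on Gaussian inputs.

We prove that a point which cannot be improved on any block of $k$ units is at least as good as the *globally best* network with $(1-\varepsilon)M$ units. It suffices to take $k$ polynomial in $1/\varepsilon$ (and in $\log(1/\eta)$ in the Gaussian case), independently of $M$ and of the target. A parallel and a sequential scheme approach this level at a linear rate from every starting point, provided that each block subproblem yields half of its possible decrease. A one-dimensional Matérn example shows that $k$ must be at least of order $1/\varepsilon$ and that single-unit blocks give no guarantee.

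*Keywords:* Decomposition; block-coordinate methods; global optimization; radial basis functions; neural networks

## 1 INTRODUCTION

We consider the problem of minimizing, by block decomposition, the training error of a network with one hidden layer.

For nonconvex functions, the theory of decomposition methods is mainly concerned with stationarity. Powell [16] showed that even this can fail for cyclic exact minimization. Grippo and Sciandrone [10] gave conditions under which sequential and parallel connections of block operations have stationary limit points, and applied them to a Radial Basis Function (RBF) network; see also [4]. Their paper ends with two suggestions. One is to decompose a learning problem by individual units. The other, supported by an experiment, is that global minimization over some of the variables may lead out of poor local minimizers. Together they raise the question studied here: can global minimization over a few units at a time solve the global training problem?

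Local minimization cannot do so in general, as spurious local minimizers occur even for simple targets [17]. For greedy methods and for RBF approximation with free centers, the error has been bounded in terms of a variation norm or of the smoothness of the target [3,6,12]. These bounds do not compare the result with the best network of a given size for the given target. Such a comparison is available for exchange methods in sparse optimization [1,19], but the number of terms must be multiplied by a factor at least proportional to a restricted condition number. For networks this number is of order $1/\eta$ with weight decay $\eta$, and infinite without it, since two centers can be arbitrarily close.

We show that, for three standard families in fixed dimension, the factor can be brought down to $1+\varepsilon$ with blocks whose size does not depend on the size of the network. Nothing is lost in the value of the objective function. No assumption is made on the target, on the separation of the centers or on the starting point. For Gaussian RBF networks the result holds for every training set, and the block size is polylogarithmic in $1/\eta$. For Matérn and ReLU networks it concerns the integral errors specified in Section 2, with $\eta=0$.

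We first state a splitting condition on the family of units, which requires that any network be the sum of two smaller ones with almost no increase in total size or squared norm. We prove that under this condition some small block always recovers a fraction $1/M$ of the optimality gap. Then we verify the condition for the three families, derive the results on block-optimal points and on algorithms, and give an example that limits what can be expected.

The plan of cutting the difference between a local and a global solution into small exchanges comes from the analysis of local search for geometric covering and clustering [5,8,14]. The recursive cutting follows [7], and the choice of a separating ball follows [11]. In those problems each point is served by a single center. Here all units interact, and weights of opposite signs may cancel to any order, so the main task is to split a network without destroying these cancellations. For Gaussian units we use Hermite expansions, as in [9]. For the other families we prove a form of the screening effect of spatial statistics [18,20] that is uniform over all configurations of centers.

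## 2 NOTATION

Let $H$ be a real Hilbert space and let $\{g_z: z\in X\}\subset H$ be a family of *units*; we call $z$ the *center*. Given a target $y\in H$ and $\eta\ge0$, we consider the problem

$$\text{minimize}\quad f(x)=\Big\|y-\sum_{i=1}^M w_ig_{z_i}\Big\|^2+\eta\sum_{i=1}^Mw_i^2, \tag{1}$$

where $x=(x_1,\dots,x_M)$ and $x_i=(w_i,z_i)\in R\times X$. The infimum of the same problem with $N$ units is denoted by $f_N^*$. It is nonincreasing in $N$.

For $I\subseteq\{1,\dots,M\}$ we set

$$D_I(x)=f(x)-\inf\{f(x'):x'_i=x_i\text{ for }i\notin I\},\qquad D_k(x)=\max_{|I|\le k}D_I(x).$$

A point is *$k$-block optimal* if $D_k(x)=0$. We deal with the following families.

**(G) Gaussian units.** Here $X=R^d$, $g_z(u)=\exp(-|u-z|^2/2\sigma^2)$ with $\sigma>0$ fixed, $H=L^2(\rho)$ for an arbitrary probability measure $\rho$ on $R^d$, and $0<\eta\le1$. When $\rho$ is an empirical measure, (1) is the mean squared training error with weight decay.

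**(M) Matérn units.** Here $X=R^d$, $\eta=0$, and $\langle g_z,g_{z'}\rangle=K(z-z')$, where the Fourier transform of $K$ is a positive multiple of $(1+|\xi|^2)^{-s}$ for a real $s>d/2$. This includes the translates of a Matérn function in $H=L^2(R^d)$; for instance, $g_z(u)=e^{-|u-z|}$ gives $s=d+1$. It also includes the approximation of a function by Matérn kernels in their native norm.

**(R) ReLU units.** Here $X$ is the unit sphere $S^d\subset R^{d+1}$, $g_z(u)=\max\{z^{\mathrm T}u,0\}$, $H$ is the $L^2$ space of the standard Gaussian measure, and $\eta=0$. In this case we put $s=(d+3)/2$.

We will add and subtract networks. Let $\mathcal A$ be the space of finitely supported real functions $a$ on $X\times\mathbb N$. The second argument is a label, which distinguishes units with the same center. We write $\#a$ for the size of the support, whose elements we call *terms*, and we set

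$$\Phi a=\sum_{z,l}a(z,l)g_z,\qquad E(a)=\|\Phi a\|^2+\eta\|a\|_2^2,\qquad F(a)=\|y-\Phi a\|^2+\eta\|a\|_2^2 .$$

Then $E$ is a nonnegative quadratic form and, for a linear functional $\lambda_a$,

$$F(a+e)=F(a)+\lambda_a(e)+E(e). \tag{2}$$

A point $x$ is represented by the vector $a$ with $a(z_i,i)=w_i$, and $F(a)=f(x)$. For this $a$ we have

$$D_k(x)\ge F(a)-F(a+h)\quad\text{whenever }\#h\le k\text{ and }\#(a+h)\le M. \tag{3}$$

Indeed, we can first change the weights of the existing units as prescribed by $h$. Since $\#(a+h)\le M$, enough units then have weight zero to carry the new terms. At most $\#h$ units are modified.

The letter $C$ denotes positive constants that depend only on $d$ and $s$ and may change from line to line.

## 3 A CONDITION FOR NEAR-GLOBAL OPTIMALITY

The following condition, with parameters $\Lambda\ge1$ and $\gamma\in(0,1)$, does not involve the target.

**Condition 1** Every $a\in\mathcal A$ with $n=\#a\ge\Lambda$ can be written as $a=a'+a''$, where

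(i) $\#a'\le(1-\gamma)n$ and $\#a''\le(1-\gamma)n$;

(ii) $\#a'+\#a''\le(1+(\Lambda/n)^\gamma)\,n$;

(iii) $E(a')+E(a'')\le(1+(\Lambda/n)^\gamma)\,E(a)$.

The two parts may contain terms that do not occur in $a$. Repeated splitting produces pieces of bounded size.

**PROPOSITION 3.1** *Suppose that Condition 1 holds. Let $\delta\in(0,1]$ and $q=\lceil\Lambda(2/(\gamma^2\delta))^{1/\gamma}\rceil$. Then every $e\in\mathcal A$ is a finite sum $\sum_je^j$ with*

$$\#e^j\le q,\qquad\sum_j\#e^j\le(1+\delta)\,\#e,\qquad\sum_jE(e^j)\le(1+\delta)E(e).$$

*Proof* Split $e$, and keep splitting every piece with more than $q$ terms. By (i) this gives a finite binary tree. Along a branch, the sizes $n$ of the pieces that are split, read from the last one, exceed $q,\ q/(1-\gamma),\ q/(1-\gamma)^2,\dots$ As $(1-\gamma)^\gamma\le1-\gamma^2$, the numbers $(\Lambda/n)^\gamma$ on a branch sum to at most $(\Lambda/q)^\gamma/\gamma^2\le\delta/2$. By (ii), (iii) and induction on the height of the tree, the sums of $\#$ and of $E$ over the leaves are at most $\exp(\delta/2)\le1+\delta$ times their values at the root. ∎

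**THEOREM 3.2** *Suppose that Condition 1 holds and let $\varepsilon\in(0,1)$. Let $q$ be the number given by Proposition 3.1 for $\delta=\varepsilon/64$, and let*

$$k\ge k_0(\varepsilon):=256\,q^3/\varepsilon^2.$$

*Then, for all $y$, $M$, $x$ and $N\le(1-\varepsilon)M$, we have*

$$D_k(x)\ge\frac{f(x)-f_N^*}{M}. \tag{4}$$

*Proof* If $M\le k$, then $D_k(x)=f(x)-f_M^*$ and (4) is obvious. Let $M>k$ and let $a$ represent $x$. Take any $v\in\mathcal A$ with $\#v\le N$ and $\Gamma:=F(a)-F(v)>0$. After changing labels we can assume that $a$ and $v$ have disjoint supports. It is enough to prove that $D_k(x)\ge\Gamma/M$.

Put $e=v-a$ and $n=\#e\le2M$. By (2),

$$\lambda_a(e)=-\Gamma-E(e). \tag{5}$$

Decompose $e$ into nonzero pieces $e^j$ by Proposition 3.1. Let $\alpha_j$ be the number of terms of $a$ that occur in $e^j$ and in no other piece, and let $\beta_j=\#e^j-\alpha_j$. On these $\alpha_j$ terms we have $e^j=-a$. Every term of $e$ occurs in some piece, so at most $\delta n$ of them occur in more than one. Hence

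$$\sum_j\alpha_j\ge\#a-\delta n,\qquad\sum_j\beta_j\le N+2\delta n. \tag{6}$$

We will apply (3) to a random vector $h=\sum_j\xi_je^j$ with $\xi_j\in\{0,\frac12,1\}$. Let

$$p=\frac{4q^3}{\varepsilon M},\qquad\text{so that}\qquad\frac1M\le p\le\frac{\varepsilon}{64}.$$

Let $\psi$ be equal to $1$ on $[0,p)$, to $\frac12$ on $[p,p(1+\varepsilon/4))$, and to $0$ on the rest of $[0,1]$. Group the pieces into classes according to the pair $(\alpha_j,\beta_j)$; there are at most $2q^2$ classes.

Independently for each class we use stratified sampling [13]. If the class has $m$ members, we draw one uniform point from each interval $[(i-1)/m,i/m)$, independently. We assign these points to the members by a uniform random permutation, and we let $\xi_j$ be the value of $\psi$ at the point assigned to $j$. Then

$$\mu_1:=\mathbb E\,\xi_j=p(1+\varepsilon/8),\qquad\mu_2:=\mathbb E\,\xi_j^2=p(1+\varepsilon/16).$$

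First we check that every outcome is admissible in (3). In each class, the number of indices with $\xi_j=1$ and the number with $\xi_j\ne0$ differ from their means by at most one. Using $\alpha_j+\beta_j\le q$ and (6), we get

$$\begin{aligned}\#(a+h)&\le\#a-\sum_{\xi_j=1}\alpha_j+\sum_{\xi_j\ne0}\beta_j\\&\le(1-p)\,\#a+p\delta n+p(1+\varepsilon/4)(N+2\delta n)+2q^3\\&\le M-\tfrac12p\varepsilon M+2q^3=M.\end{aligned}$$

In the same way, $\#h\le p(1+\varepsilon/4)(1+\delta)n+2q^3\le14q^3/\varepsilon\le k$.

Next we estimate the expected value of $F(a+h)$. Within a class the $\xi_j$ are exchangeable. Their covariance matrix therefore has the eigenvalue $m^{-1}\mathrm{Var}(\sum\xi_j)$ and, if $m>1$, the eigenvalue $\mu_2-\mathbb E\,\xi_i\xi_j$ with $i\ne j$, and no others. The first is at most $\mu_2$, because $\sum\xi_j$ is a sum of independent contributions of the $m$ intervals. The second is at most $\mu_2$ because $\xi_j\ge0$. So the covariance matrix of all the $\xi_j$ is bounded by $\mu_2$ times the identity, and

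$$\mathbb E\,E(h)\le\mu_1^2E(e)+\mu_2\sum_jE(e^j)\le\big(\mu_1^2+\mu_2(1+\delta)\big)E(e)\le\mu_1E(e).$$

The last step uses $\mu_1^2\le p\varepsilon/32$ and $\mu_2\delta\le p\varepsilon/32$. Together with (2) and (5), this yields

$$\mathbb E\,F(a+h)\le F(a)-\mu_1\Gamma\le F(a)-\Gamma/M.$$

Some outcome satisfies the same bound, and (3) concludes the proof. ∎

To verify Condition 1 we need a ball that separates the centers. On $S^d$, balls and shells will refer to the distance $\min\{\mathrm{dist}(z,z'),\mathrm{dist}(z,-z')\}$, so that a ball is a pair of antipodal caps. We put $R_0=1/(3+\sqrt d)$.

**PROPOSITION 3.3** *There is $c_0=c_0(d)\in(0,\frac12]$ with the following property. Given $n$ points of $R^d$ or $S^d$, counted with multiplicity, some closed ball $B(o,R)$ contains at least $c_0n$ of them, and either $R=0$ or $B(o,2R)$ contains at most $n/2$ of them. On $S^d$ we also have $R\le R_0$.*

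*Proof* Take a ball of least radius among those containing at least $c_0n$ points. If $R>0$, then $B(o,2R)$ is covered by $C$ balls of radius $R/2$, each containing fewer than $c_0n$ points. So it suffices that $Cc_0\le\frac12$. On $S^d$ we require in addition that the sphere be covered by at most $1/c_0$ balls of radius $R_0$. ∎

## 4 GAUSSIAN UNITS

We can assume $\sigma=1$, by rescaling $\rho$. Since $\rho$ is arbitrary, a network has to be split pointwise. We multiply it by a cutoff function, and we show that the product is again close to a network with moderate weights.

Let $g(u)=e^{-|u|^2/2}$, let $Z$ be a standard Gaussian vector, and define the Hermite polynomials by $He_\alpha\,g=(-1)^{|\alpha|}\partial^\alpha g$. From $g(u)=\mathbb E\,e^{iu^{\mathrm T}Z}$ we get $|He_\alpha\,g|\le\mathbb E|Z^\alpha|\le\sqrt{\alpha!}$. For an integer $r\ge1$, let $A_r=\{0,\dots,r-1\}^d$ and

$$T(u,\zeta)=\sum_{\alpha\in A_r}He_\alpha(u)g(u)\frac{\zeta^\alpha}{\alpha!}.$$

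This is a truncated Taylor series of $g(u-\zeta)$ in $\zeta$, and therefore

$$|g(u-\zeta)-T(u,\zeta)|\le\sum_{\alpha\notin A_r}2^{-|\alpha|}\le C2^{-r}\quad\text{for }u\in R^d,\ \zeta\in[-\tfrac12,\tfrac12]^d. \tag{7}$$

**PROPOSITION 4.1** *Let $Q$ be a ball, let $\omega=4r^2$ and $\ell=16r^3$, and define $\chi(u)=\mathbb P(u+\omega Z\in Q)$. Then:*

(i) *if $z$ is at distance at least $\ell$ from the boundary of $Q$, we have $\|\chi g_z-1_Q(z)g_z\|_\infty\le C2^{-r}$;*

(ii) *for every $z$ there is $b\in\mathcal A$ with $\#b\le r^d+1$, $\|b\|_1\le2^d$ and $\|\chi g_z-\Phi b\|_\infty\le C2^{-r}$.*

*Proof* If $|u-z|\ge\ell/2$, then $g_z(u)\le2^{-r}$. Otherwise, under the assumption of (i), we have $|\chi(u)-1_Q(z)|\le\mathbb P(|Z|\ge2r)\le C2^{-r}$. This proves (i).

For (ii) we can take $z=0$. Differentiating the Gaussian density in the definition of $\chi$ gives

$$|\partial^\alpha\chi|\le\omega^{-|\alpha|}\,\mathbb E|He_\alpha(Z)|\le\omega^{-|\alpha|}\sqrt{\alpha!}.$$

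The Hermite coefficients of $\chi$ are $c_\alpha=\mathbb E\,\partial^\alpha\chi(Z)/\alpha!$, so that $|c_\alpha|\le\omega^{-|\alpha|}/\sqrt{\alpha!}$. Hence the series $\chi g=\sum c_\alpha He_\alpha\,g$ converges uniformly, and its terms outside $A_r$ contribute at most $C2^{-r}$.

Consider the polynomials with exponents in $A_r$, with the maximum norm on $[-\frac12,\frac12]^d$, and the functional

$$\lambda(P)=\sum_{\alpha\in A_r}c_\alpha\,\partial^\alpha P(0).$$

By Markov's inequality for polynomials, each differentiation increases the norm by a factor of at most $2r^2$. Thus $\|\lambda\|\le\sum_\alpha(2r^2/\omega)^{|\alpha|}=2^d$. The unit ball of the dual space is the convex hull of the signed point evaluations. By Carathéodory's theorem we can write $\lambda(P)=\sum_jb_jP(\zeta_j)$, with at most $r^d+1$ points $\zeta_j$ of the cube and $\sum|b_j|\le2^d$. Taking $P=T(u,\cdot)$, we obtain

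$$\sum_{\alpha\in A_r}c_\alpha He_\alpha(u)g(u)=\sum_jb_jT(u,\zeta_j),$$

and (ii) follows from (7). ∎

**PROPOSITION 4.2** *Family* (G) *satisfies Condition 1, with $\gamma$ depending only on $d$ and $\Lambda=CL^{8d(d+1)}$, where $L=1+\log(1/\eta)$.*

*Proof* Let $n=\#a\ge2$, and put

$$r=\lceil\log_2(n^2/\sqrt\eta)\rceil,\qquad J=\lceil n^{1/(d+1)}\rceil,\qquad\ell=16r^3.$$

Apply Proposition 3.3 to the centers of $a$, and surround $B(o,R)$ by $J$ consecutive disjoint shells of width $2\ell$. One of these shells contains at most $2n/J$ terms, which carry at most a fraction $2/J$ of $\|a\|_2^2$. Let $Q$ be the ball bounded by the middle sphere of this shell, and let $\chi$ be as in Proposition 4.1. Let $a_1$ consist of the terms of $a$ enclosed by the shell, so that $n_1:=\#a_1\ge c_0n$.

Apply Proposition 4.1(ii) to each term in the shell, using a new label for every term produced, and apply Proposition 4.1(i) to the other terms. We obtain $b\in\mathcal A$, with support disjoint from that of $a$, such that

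$$\|\Phi(a_1+b)-\chi\,\Phi a\|_\infty\le C2^{-r}\|a\|_1,\qquad\#b\le\frac{Cr^dn}{J},\qquad\|b\|_2^2\le\frac CJ\|a\|_2^2. \tag{8}$$

We define $a'$ by distinguishing two cases, and in both we set $a''=a-a'$.

If $R\ge2J\ell$, the shells lie in $B(o,2R)$ and hence $n_1\le n/2$. We take $a'=a_1+b$ and $\vartheta=\chi$.

If $R<2J\ell$, then $a_1$ may contain almost all the terms, and we halve it. For each of its centers $z$, let $\bar z$ be a nearest point of the integer lattice and let $\tilde g_z=T(\cdot-\bar z,z-\bar z)$. The centers lie in $B(o,4J\ell)$, so these functions span a space of dimension $m\le C(Jr^4)^d$. Index the terms of $a_1$ by $i$, with weights $w_i$ and centers $z_i$, and consider the nonempty polytope

$$\Big\{t\in[0,1]^{n_1}:\ \sum_i(t_i-\tfrac12)w_i\tilde g_{z_i}=0,\ \ \sum_i(t_i-\tfrac12)=0\Big\}.$$

A vertex $t$ has at most $m+1$ coordinates different from $0$ and $1$. By the second equation, at most $n_1/2$ coordinates equal $1$ and at most $n_1/2$ equal $0$. We let $a'$ be the sum of $b/2$ and of the vector with weights $t_iw_i$, and we put $\vartheta=\chi/2$.

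Let $\kappa=r^{4d}n^{-1/(d+1)}$. In both cases the construction gives

$$\max\{\#a',\#a''\}\le(1-c_0/2+C\kappa)n,\qquad\#a'+\#a''\le(1+C\kappa)n,$$

$$\|a'\|_2^2+\|a''\|_2^2\le\|a\|_2^2+2\|b\|_2^2\le(1+C\kappa)\|a\|_2^2.$$

Moreover, by (7) and (8), we have $\Phi a'=\vartheta\,\Phi a+\varphi$ and $\Phi a''=(1-\vartheta)\Phi a-\varphi$, where

$$\|\varphi\|_\infty\le C2^{-r}\sqrt n\,\|a\|_2\le Cn^{-1}E(a)^{1/2}.$$

Since $\vartheta^2+(1-\vartheta)^2\le1$ and $\rho$ is a probability measure, it follows that

$$\|\Phi a'\|^2+\|\Phi a''\|^2\le\|\Phi a\|^2+CE(a)/n.$$

Therefore $E(a')+E(a'')\le(1+C\kappa)E(a)$.

Finally, $r\le CL\log n$ implies $\kappa\le CL^{4d}n^{-1/(2d+2)}$. Condition 1 follows with $\gamma=\min\{c_0/4,1/(2d+2)\}$, if the constant in $\Lambda$ is large enough. ∎

## 5 MATÉRN AND RELU UNITS

Without weight decay, errors proportional to the weights are not acceptable, since the weights can be arbitrarily large compared with $\|\Phi a\|$. We use instead an argument in which they never appear.

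We begin by simplifying family (R). A ReLU unit is the sum of $\frac12|z^{\mathrm T}u|$ and of a linear function, and in $H$ the even functions are orthogonal to the linear ones. Every linear function is a multiple of some $g_z-g_{-z}$. Given a splitting for the units $\frac12|z^{\mathrm T}u|$, we can thus move the linear part of $\Phi a''$ to $\Phi a'$ by adding two terms to each part. This preserves (iii) and affects only the constants in Condition 1. So, in this section, we take $g_z(u)=\frac12|z^{\mathrm T}u|$ in case (R).

Let $H^\nu$ be the Sobolev space on $X$, with inner product $Q_\nu(U,W)=\langle(1-\Delta)^\nu U,W\rangle_{L^2}$ and norm $\|\cdot\|_\nu$. We identify each element $U$ of the closed span of the units with the function $U(z)=\langle U,g_z\rangle$ on $X$. This span then becomes the reproducing kernel space $\mathcal K$ of the kernel $\langle g_z,g_{z'}\rangle$. Constant factors in its inner product play no role and will be dropped.

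In case (M) we have $\mathcal K=H^s$, with inner product $Q_s$. In case (R), the integral operator with kernel $|z^{\mathrm T}u|$ on $S^d$ annihilates the odd spherical harmonics. It multiplies those of even degree $l$ by a nonzero number $\mu_l$, with $|\mu_l|$ proportional to $\Gamma(\frac{l-1}2)/\Gamma(\frac{l+d+2}2)$ for $l\ge2$ (see, e.g., [2, Appendix D]). The squared norm of $\mathcal K$ gives degree $l$ the weight $\mu_l^{-2}$. By Stirling's formula this weight is proportional to $(1+l(l+d-1))^s(1+O(1/l))$. Hence $\mathcal K$ consists of the even functions in $H^s$, with an equivalent norm, and

$$\langle U,W\rangle=Q_s(U,W)+\mathcal R(U,W),\qquad|\mathcal R(U,W)|\le C\|U\|_{s-1}\|W\|_s, \tag{9}$$

where $\mathcal R$ is symmetric.

We write $s=m+\theta$, with $m$ an integer and $0<\theta\le1$. The next proposition states that multiplication by a cutoff is almost self-adjoint on the functions that vanish on a small grid.

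**PROPOSITION 5.1** *Let $R>0$, with $R\le R_0$ on $S^d$. Let $J\ge1$ and $\omega=R/J$. Let $\chi:X\to[0,1]$ be smooth, even in case* (R), *supported in $B=B(o,2R)$, and with derivatives of order $j\le m+1$ bounded by $C\omega^{-j}$. Then there is a set $S_0$ of at most $CJ^{2d}$ points such that*

$$|\langle\chi U,W\rangle-\langle U,\chi W\rangle|\le CJ^{-\theta}\|U\|\,\|W\|$$

*for all $U,W\in\mathcal K$ vanishing on $S_0$.*

*Proof* Let $h=\min\{\omega/J,1\}$ and assume $\|U\|_s=\|W\|_s=1$. We first choose $S_0$ so that

$$\|U\|_{H^i(B)}\le Ch^{s-i},\qquad i=0,\dots,m, \tag{10}$$

and likewise for $W$. This is a standard estimate for functions with many zeros (cf. [15]). If $h=1$ we take $S_0$ empty. Otherwise we cover $B$ with at most $CJ^{2d}$ lattice cubes of side $h$, and we put a tensor grid of $(m+1)^d$ nodes in each cube. On $S^d$ this is done for one cap, in normal coordinates at $o$; the other cap follows by evenness.

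On the unit cube, a function vanishing at the nodes has its $H^m$ norm bounded by $C$ times its Sobolev–Slobodeckij seminorm of order $s$. This follows by compactness: $H^s$ embeds compactly in $H^m$ and in the continuous functions, and the seminorm vanishes only on polynomials of degree at most $m$, which are determined by their nodal values. Scaling and summing over the cubes gives (10).

Let $\partial_1,\dots,\partial_p$ be the coordinate derivatives on $R^d$, or the infinitesimal rotations in the coordinate planes on $S^d$. They are skew-adjoint, they commute with $\Delta$, and $\sum_{i\ge1}\partial_i^2=\Delta$. Letting $\partial_0$ be the identity, we obtain

$$Q_s(U,W)=\sum_{I\in\{0,\dots,p\}^m}Q_\theta(\partial_IU,\partial_IW). \tag{11}$$

By Leibniz's rule, $\partial_I(\chi U)=\chi\,\partial_IU+V$. Here $V$ is a sum of products of a derivative of $\chi$ of order $j\ge1$ and a derivative of $U$ of order at most $m-j$. From (10) and $h/\omega\le1/J$ we get $\|V\|_0\le Ch^\theta/J$ and $\|V\|_1\le Ch^{\theta-1}/J$. Hence

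$$\|V\|_\theta\le\|V\|_0^{1-\theta}\|V\|_1^\theta\le C/J.$$

The same holds for $W$. In (11) it therefore remains to estimate

$$\Xi=Q_\theta(\chi G,G')-Q_\theta(G,\chi G'),\qquad G=\partial_IU,\quad G'=\partial_IW.$$

Both $G$ and $G'$ have norm at most $1$ in $H^\theta$ and at most $Ch^\theta$ in $L^2(B)$.

If $\theta=1$, then $\Xi=\int\nabla\chi\cdot(G\nabla G'-G'\nabla G)$, so that $|\Xi|\le Ch/\omega\le C/J$.

If $\theta<1$, the formula $(1-\Delta)^\theta=c_\theta\int_0^\infty(1-e^{-\tau}e^{\tau\Delta})\tau^{-1-\theta}d\tau$ gives

$$Q_\theta(G,G')=\int GG'+\iint(G(z)-G(\zeta))(G'(z)-G'(\zeta))\,\Theta(z,\zeta)\,dz\,d\zeta.$$

The kernel $\Theta$ is symmetric, and the Gaussian upper bound on the heat kernel yields $0\le\Theta(z,\zeta)\le C\,\mathrm{dist}(z,\zeta)^{-d-2\theta}$. Thus $\Xi$ is the integral against $\Theta$ of

$$(\chi(z)-\chi(\zeta))\,\big[G(z)(G'(z)-G'(\zeta))-G'(z)(G(z)-G(\zeta))\big].$$

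This expression is symmetric in $z$ and $\zeta$, and it vanishes unless one of them lies in $B$. At the cost of a factor $2$ we can integrate its absolute value over $z\in B$ only. Since

$$\int(\chi(z)-\chi(\zeta))^2\,\Theta(z,\zeta)\,d\zeta\le C\omega^{-2\theta},$$

the Cauchy–Schwarz inequality gives $|\Xi|\le C(h/\omega)^\theta\le CJ^{-\theta}$.

This completes case (M). In case (R) we have $\omega\le1$, and (10) gives $\|\chi U\|_{s-1}\le\|\chi U\|_m\le Ch^\theta\le CJ^{-\theta}$. The same holds for $\chi W$, so the remainder in (9) also satisfies the required bound. ∎

**PROPOSITION 5.2** *Families* (M) *and* (R) *satisfy Condition 1, with $\Lambda$ and $\gamma$ depending only on $d$ and $s$.*

*Proof* Let $n=\#a$ be large, let $J=\lceil n^{1/(2d+1)}\rceil$, and apply Proposition 3.3 to the centers of $a$.

Suppose first that $R>0$. Divide $B(o,2R)\setminus B(o,R)$ into $J$ shells of width $R/J$, and choose one containing at most $n/J$ terms. Let $\chi$ be a radial cutoff that passes from $1$ to $0$ across this shell and satisfies the assumptions of Proposition 5.1. Let $S$ consist of $S_0$ and of the centers in the shell, so that $|S|\le Cn/J$. Let $a_1$ consist of the terms enclosed by the shell, and let $a_2=a-a_1$. Then $c_0n\le\#a_1\le n/2$.

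Let $\Pi$ be the orthogonal projection onto the span of $\{g_z:z\in S\}$, and put

$$U=\Phi a_1-\Pi\Phi a_1,\qquad W=\Phi a_2-\Pi\Phi a_2.$$

These functions vanish on $S$. For every $V\in\mathcal K$ vanishing on $S$ we have

$$\langle U,V\rangle=\sum a_1(z,l)V(z),\qquad\langle W,V\rangle=\sum a_2(z,l)V(z).$$

At the centers of $a_1$ we have $\chi=1$, so that $\langle U,\chi W\rangle=\langle U,W\rangle$. At each center of $a_2$, either $\chi$ or $U$ vanishes, so that $\langle\chi U,W\rangle=0$. Proposition 5.1 now gives

$$|\langle U,W\rangle|\le CJ^{-\theta}\|U\|\,\|W\|. \tag{12}$$

If $R=0$, we take $S=\{o\}$ and we let $a_1$ consist of $\lfloor c_0n/2\rfloor$ of the terms in $B(o,0)$. Then $U=0$, and (12) holds again.

Choose $b\in\mathcal A$ with $\#b\le|S|$ and $\Phi b=\Pi\Phi a_2$, and set $a'=a_1+b$ and $a''=a_2-b$. Then $\Phi a'=\Pi\Phi a+U$ and $\Phi a''=W$. By (12),

$$E(a')+E(a'')=\|\Pi\Phi a\|^2+\|U\|^2+\|W\|^2\le\|\Pi\Phi a\|^2+\frac{\|U+W\|^2}{1-CJ^{-\theta}}\le\frac{E(a)}{1-CJ^{-\theta}}.$$

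As $\#b\le Cn/J$, Condition 1 holds with $\gamma=\min\{c_0/4,\theta/(2d+1)\}$ and $\Lambda$ large enough. ∎

## 6 NEAR-GLOBAL OPTIMALITY OF BLOCK-OPTIMAL POINTS

The number $k_0(\varepsilon)$ of Theorem 3.2 is bounded by $\Lambda^3\varepsilon^{-2-3/\gamma}$ times a constant depending on $\gamma$. Propositions 4.2 and 5.2 therefore yield our main result.

**THEOREM 6.1** *Consider problem* (1) *for one of the families* (G), (M), (R), *and let $\varepsilon\in(0,1)$. Then*

$$k_0(\varepsilon)\le C\Big(\frac{1+\log(1/\eta)}{\varepsilon}\Big)^{C}\ \text{ for (G)},\qquad k_0(\varepsilon)\le C\varepsilon^{-C}\ \text{ for (M) and (R)},$$

*where $C$ depends only on $d$ and $s$. For every $k\ge k_0(\varepsilon)$, every target, every $M$ and every $N\le(1-\varepsilon)M$:*

(i) *inequality* (4) *holds at every point $x$;*

(ii) *every $k$-block optimal point satisfies $f(x)\le f_N^*$;*

(iii) *in cases* (M) *and* (R), *if $y$ is a network with $N$ units, then every $k$-block optimal point is a global minimizer, with $f(x)=0$.*

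In case (G), the block size does not depend on the width $\sigma$, nor on the number or position of the data. With blocks of size polynomial in $1/\eta$, we can also compare with the global minimum for the same number of units.

**THEOREM 6.2** *Consider family* (G), *and let $\varepsilon\in(0,1)$ and $k\ge k_0(\varepsilon\eta/12)$. Then, for every $M$, every $k$-block optimal point satisfies $f(x)\le(1+\varepsilon)f_M^*$.*

*Proof* Put $\varepsilon'=\varepsilon\eta/12$ and $N=\lfloor(1-\varepsilon')M\rfloor$. We can assume $M>k\ge1/\varepsilon'$, and then $M/N-1\le4\varepsilon'$.

Given any point $\bar x$ with weights $\bar w_i$, retain $N$ of its units uniformly at random and multiply their weights by $M/N$. The random multipliers have mean $1$ and second moment $M/N$, and their covariance matrix is at most $2(M/N-1)$ times the identity. Since $\|g_z\|\le1$, taking expectations gives

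$$f_N^*\le f(\bar x)+(M/N-1)(2+\eta)\sum_i\bar w_i^2\le(1+12\varepsilon'/\eta)f(\bar x).$$

Hence $f_N^*\le(1+\varepsilon)f_M^*$, and Theorem 6.1(ii) applies. ∎

## 7 DECOMPOSITION ALGORITHMS

In this section the family, $k$ and $N$ are as in Theorem 6.1. A *block* is any subset of $\{1,\dots,M\}$ with $\min\{k,M\}$ elements. For each block $I$, let $T_I$ be a mapping that changes only the units in $I$ and satisfies

$$f(T_I(x))\le f(x)-\tfrac12D_I(x). \tag{13}$$

Such a mapping exists even when the infimum over the block is not attained. The first scheme is the parallel connection of [10], applied to overlapping blocks.

**Algorithm 1**

*Data.* Any starting point $x^0$.

*Step 0.* Set $t=0$.

*Step 1.* Compute $T_I(x^t)$ for every block $I$.

*Step 2.* Choose $x^{t+1}$ with $f(x^{t+1})\le\min_If(T_I(x^t))$, set $t=t+1$ and go to Step 1.

**THEOREM 7.1** *The sequence generated by Algorithm 1 satisfies*

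$$f(x^t)\le f_N^*+\Big(1-\frac1{2M}\Big)^t\max\{f(x^0)-f_N^*,\,0\}.$$

*Proof* The values $f(x^t)$ are nonincreasing. By (13) and (4), we also have $f(x^{t+1})\le f(x^t)-(f(x^t)-f_N^*)/(2M)$. ∎

In a sequential connection, steps that barely change $f$ may move the point a long way, as in Powell's examples. An acceptance threshold removes this difficulty.

**Algorithm 2**

*Data.* Any starting point $x^0$ with $f(x^0)>0$.

*Step 0.* Set $x=x^0$ and $\tau=f(x^0)$.

*Step 1.* For each block $I$, in any order: if $f(T_I(x))\le f(x)-\tau$, set $x=T_I(x)$.

*Step 2.* If no update was accepted at Step 1, set $\tau=\tau/2$. Go to Step 1.

**THEOREM 7.2** *After $4Mj$ executions of Step 1, Algorithm 2 has a point satisfying*

$$f(x)\le f_N^*+4M\,2^{-j}f(x^0).$$

*Proof* If no update is accepted during a sweep, then $D_k(x)<2\tau$ by (13), and (4) gives $f(x)-f_N^*<2M\tau$. Thus, whenever a value of $\tau$ comes into use, we have $f(x)-f_N^*\le4M\tau$; this is also true initially. Within the next $4M$ sweeps, either $\tau$ is halved, or every sweep accepts an update and $f(x)\le f_N^*$ from then on. So, after $4Mj$ sweeps, either $f(x)\le f_N^*$ or $\tau$ has been halved at least $j$ times. ∎

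In particular, under the assumption of Theorem 6.1(iii), both algorithms drive the error to zero at a linear rate from every starting point.

## 8 AN EXAMPLE AND COMPUTATIONAL ASPECTS

We now show that, for blocks of bounded size, Theorem 6.1(ii) must give up a fixed fraction of the units, and that the decomposition by single units is not sufficient.

**PROPOSITION 8.1** *There is a family of type* (M), *with $d=s=1$, such that for every even $M\ge2$:*

(i) *for every $A>0$ there are a target and a point $x$, which is both a local minimizer and $1$-block optimal, with $f(x)>Af_2^*$;*

(ii) *for every $k\ge1$ and $N>1+Mk/(k+1)$ there are a target and a $k$-block optimal point $x$ with $f(x)>f_N^*$.*

*Proof* In $H=L^2(0,\infty)$ let $g_z=e^{-z}1_{(0,e^{2z})}$, so that $\langle g_z,g_{z'}\rangle=e^{-|z-z'|}$. A network is a step function with breakpoints $e^{2z_i}$, which vanishes after the last one.

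Fix $n\ge1$, $\beta\ge1$ with $(k-1)(\beta-1)<1$, and a large $T$. Let $y$ take the values $1,-1,1,\dots$ on the $M$ unit intervals of $(0,M)$, and the values $\sqrt\beta,-\sqrt\beta,\dots$ on the $n$ unit intervals of $(M+T,M+T+n)$. Let $y=0$ elsewhere. Let $x$ be the network with breakpoints $1,\dots,M$ that agrees with $y$ on $(0,M)$. Then $f(x)=\|y\|^2-M=n\beta$. Fitting the second group of intervals instead shows that $f_{n+1}^*\le M$.

Let $Y(t)=\int_0^ty$. A network with distinct breakpoints $t_1<t_2<\dots$ has error at least $\|y\|^2-\Sigma$, where $t_0=0$ and

$$\Sigma=\sum_i\frac{(Y(t_i)-Y(t_{i-1}))^2}{t_i-t_{i-1}}.$$

The function $Y$ has values in $[0,\sqrt\beta]$ and Lipschitz constant $\sqrt\beta$, so each summand is at most $\beta$. For the same reason a summand is at most $1$ if $t_i\le M+T$. Thus $\Sigma\le M$ when no breakpoint exceeds $M+T$. In particular, $x$ is a local minimizer.

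Suppose that at most $k$ units of $x$ are changed and that some breakpoint exceeds $M+T$. Let $j\le k$ be the number of breakpoints greater than $M$. The intervals ending at these points cover $(M,M+T)$, so one of them has length at least $T/k$. Therefore

$$\Sigma\le(M-j)+(j-1)\beta+\frac{\beta k}{T}\le M-1+(k-1)(\beta-1)+\frac{\beta k}T\le M$$

for $T$ large enough. Hence $x$ is $k$-block optimal.

For (i), take $k=n=1$ and $\beta>\max\{1,AM\}$. For (ii), take $\beta=1+1/k$ and $n=N-1$, so that $n\beta>M$. ∎

By (ii), the conclusion of Theorem 6.1(ii) requires $k\ge1/\varepsilon-1$ in this family. The least admissible block size thus lies between two powers of $1/\varepsilon$; we have not determined the exponent.

The bounds of Section 7 count block subproblems. A sweep involves at most $M^k$ of them, and each is a global problem in at most $k(d+1)$ variables. Their number is polynomial in $M$ and their dimension does not depend on $M$. However, our value of $k_0$ is large and grows rapidly with $d$, so we make no claim of practical efficiency. The results for families (M) and (R) do not cover the empirical error. The multiquadric function and the penalty on the centers used in the experiments of [10] are also not covered.
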